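# Distributed Difference of Convex Optimization with Near-Optimal Bit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $n$ agents on a directed graph must communicate to find an $\varepsilon$-stationary point of an average of private nonsmooth difference-of-convex (DC) functions on $\mathbb R^p$. The algorithm of Khatana and Salapaka was stated to need $O(\varepsilon^{-2})$ iterations, but it can converge to a non-stationary point. We give a deterministic algorithm, `DDC-Quantized`, that reaches stationarity for the original problem with $\widetilde O(p\,\varepsilon^{-2}\min\{p,\varepsilon^{-1}\})$ bits per link. We then prove that in dimension $p\approx\varepsilon^{-3}$ and above, every randomized protocol needs $\widetilde\Omega(p\,\varepsilon^{-3})$ bits. This lower bound places no restriction on local computation, on the number of rounds, or on the content of the messages.

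*keywords*: Distributed optimization, DC programming, weakly convex functions, communication complexity, directed graphs.

## I. Introduction

When the data of an optimization problem are spread over a network, communication is often the scarcest resource. We consider the problem

$$\operatorname*{minimize}_{x\in\mathbb R^p}\ F(x)=f(x)-g(x),\qquad f=\frac1n\sum_{i=1}^n f_i,\quad g=\frac1n\sum_{i=1}^n g_i. \tag{1}$$

The functions $f_i,g_i$ are weakly convex, possibly nonsmooth, and known only to agent $i$. The agents form a strongly connected directed graph of diameter $\mathcal D$.

The closest work is that of Khatana and Salapaka [1]. Building on [2], their `DDC-Consensus` algorithm replaces each $f_i$ and $g_i$ by its Moreau envelope and combines gradient steps with approximate averaging. Their main theorem [1, Theorem 3] asserts $\varepsilon$-stationarity after $O(\varepsilon^{-2})$ iterations, and exact stationarity in the limit. However, an average of envelopes is not the envelope of the average, so the argument applies only to the smoothed problem (see Proposition 1).

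Subgradient methods have rates of order $\varepsilon^{-4}$, up to logarithms, for distributed weakly convex problems [3] and for centralized differences of weakly convex functions [4]. This order is optimal for first-order oracle calls [5]. Article [6] treats decentralized Lipschitz problems under the different notion of Goldstein stationarity. The known lower bounds on communication are of two kinds. Those in [7], [8] grow polynomially in $1/\varepsilon$, but restrict how the agents form their iterates. Those in [9]–[12] count bits in general protocols, but concern convex problems. We know of no earlier tight bound on the number of bits needed for (1).

Let $\rho$ be the weak convexity modulus, $G$ a Lipschitz bound for the $f_i$, and $\Delta$ the initial objective gap. The contributions are as follows.

**i)** `DDC-Quantized` finds an $\varepsilon$-stationary point of (1) with
$$\widetilde O\Big(p\,\frac{\rho\Delta}{\varepsilon^2}\min\Big\{p,\frac G\varepsilon\Big\}\Big)$$
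bits per link (Theorem 1). In fixed dimension this recovers the rate claimed in [1], up to logarithms. It also permits nonconvex $g_i$.

**ii)** For $\Delta\le G^2/\rho$, every protocol sends
$$\widetilde\Omega\Big(p\min\Big\{p,\frac{\rho\Delta G}{\varepsilon^3}\Big\}\Big)$$
bits across every balanced cut, even when $g=0$ (Theorem 2). This is the main result.

**iii)** The bounds match in high dimension. Thus no method that averages $\widetilde O(1)$ finite-precision vectors per iteration has a dimension-free $O(\varepsilon^{-2})$ guarantee.

The algorithm combines known ideas: linearization of $g$ [13], smoothing with acceleration [7], [14], and quantized cutting planes [9]. Section II presents it and Section III analyzes it. Section IV proves the lower bound, and Section V concludes.

### A. Definitions and Notations

**Definition 1** (Weakly Convex Function). A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential is $\partial h(x)=\partial(h+\frac\rho2\|\cdot\|^2)(x)-\rho x$.

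**Definition 2** (Moreau Envelope). For convex $h$, let $M_{\mu h}(v)=\min_u\{h(u)+\frac1{2\mu}\|u-v\|^2\}$.

**Definition 3** (Protocol and Cost). In a protocol, each agent knows its own functions completely, has unlimited computing power, and sees public random coins. All maps are measurable. A *balanced cut* splits the agents into two groups, each of size at least $n/3$. The *cost across the cut* is the worst-case number of bits in the induced two-party protocol.

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. The letters $c,C$ denote positive absolute constants. The notation $a\lesssim b$ means $a\le C(\log p)^Cb$.

## II. Proposed Methodology

Fix a common starting point $x^{(0)}$ and $0<\varepsilon\le G$. Let $\mathcal S=\{x:F(x)\le F(x^{(0)})\}$.

**Assumption 1.**
1. The functions $f_i,g_i:\mathbb R^p\to\mathbb R$ are $\rho$-weakly convex, with $\rho>0$.
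2. $F(x^{(0)})-\inf F\le\Delta$.
3. Subgradients of $f_i$ have norm at most $G$ within distance $\varepsilon/\rho$ of $\mathcal S$. Subgradients of $g_i$ have norm at most $G'$ on $\mathcal S$. The agents know $\rho,G,G'$.

Finite $G,G'$ exist whenever $F$ is level-bounded, as in the second part of [1, Theorem 3]. Put
$$\nu=\rho\Delta/\varepsilon^2,\qquad \tau=G/\varepsilon .$$

A point $y$ is *stationary* if $\partial f(y)\cap\partial g(y)\ne\emptyset$. It is *$\varepsilon$-stationary* if there are $\tilde y,\xi$ with
$$\xi\in\partial f(\tilde y)-\partial g(y),\qquad \max\{\|\xi\|,\ \rho\|\tilde y-y\|\}\le\varepsilon. \tag{2}$$
For $\rho=1$ this is condition (3) of [1]. We output the member $y$ of the pair, because finitely many bits cannot locate a kink of $f$ exactly.

### A. Approach Roadmap and Supporting Results

We first show why a fixed smoothing parameter is insufficient.

**Proposition 1.** *For every $\mu>0$, `DDC-Consensus` can remain forever at a non-stationary point of a problem satisfying the hypotheses of [1, Theorem 3].*

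*Proof.* Take two agents with mixing weights $1/2$. Let $f_1(x)=x^2/2$, $f_2(x)=-x$ and $g_1=g_2=0$. At $y=1+\mu$ the two envelope gradients are $1$ and $-1$, so $y$ is a fixed point. The proximal points $1$ and $1+2\mu$ also average to $y$. But $F'(y)=\mu/2$. ∎

We therefore tie the smoothing to the accuracy. Set
$$\alpha=\frac{\varepsilon}{6\rho},\quad \theta=\frac{\rho\alpha^2}4,\quad \mu=\frac\theta{G^2},\quad \kappa=1+72\tau^2,\quad \eta=\frac{\varepsilon}{200\kappa}.$$
Given $x\in\mathcal S$ and $\zeta_i\in\partial g_i(x)$, let $h_i(v)=f_i(x+v)+\frac\rho2\|v\|^2$ and
$$\Psi(v)=\frac1n\sum_i\big[h_i(v)-\langle\zeta_i,v\rangle+\rho\|v\|^2\big].$$
Define $\Psi_\mu$ in the same way, with $M_{\mu h_i}$ in place of $h_i$.

**Lemma 1** (Properties of the models).
1. *Both models are $2\rho$-strongly convex. Further, $\nabla\Psi_\mu$ is $2\rho\kappa$-Lipschitz and $\|\nabla\Psi_\mu(0)\|\le G+G'$.*
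2. *$\Psi_\mu\le\Psi$ everywhere, and $\Psi(v)\le\Psi_\mu(v)+\theta$ for $\|v\|\le\alpha$.*
3. *$F(x+v)-F(x)\le\Psi(v)-\Psi(0)-\rho\|v\|^2$.*

*Proof.* The envelope of a convex $h$ is convex with $\mu^{-1}$-Lipschitz gradient. For $s\in\partial h(v)$, it satisfies $\|\nabla M_{\mu h}(v)\|\le\|s\|$ and $0\le h(v)-M_{\mu h}(v)\le\mu\|s\|^2/2$. For $h=h_i$, we have $\|s\|\le G$ at $0$ and $\|s\|\le7G/6$ on $\|v\|\le\alpha$. This gives 1 and 2. Claim 3 follows by averaging $g_i(x+v)\ge g_i(x)+\langle\zeta_i,v\rangle-\frac\rho2\|v\|^2$. ∎

### B. Proposed `DDC-Quantized` Algorithm

> **Algorithm 1.** For $k=0,1,2,\dots$:
> 1. Each agent selects $\zeta_i\in\partial g_i(x^{(k)})$.
> 2. Using Lemma 2, the agents find a common $\tilde v$ with $\Psi_\mu(\tilde v)\le\min\Psi_\mu+\theta$.
> 3. If $\|\tilde v\|\le\alpha$, output $x^{(k)}$. Otherwise set $x^{(k+1)}=x^{(k)}+\alpha\tilde v/\|\tilde v\|$.

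One evaluation of $\nabla\Psi_\mu$ takes one proximal step on each $f_i$ and one average.

### C. Finite-time Quantized Consensus Protocol

Fix a root, a shortest-path tree directed towards it, and one directed away from it. These are built once, at a cost independent of $p$ and $\varepsilon$.

To average vectors of norm at most $U$, the agents round each coordinate to a multiple of $\eta/\sqrt p$. They add the resulting integers along the first tree and broadcast the sum along the second. After $2\mathcal D$ rounds, all agents hold the *same* vector, within $\eta$ of the average. Each link carries $O(p\log(2+npU/\eta))$ bits.

## III. Convergence Analysis for `DDC-Quantized`

Let $\Lambda=\log(2np(G+G')/\varepsilon)$.

**Lemma 2.** *Step 2 can be performed with $O(\min\{p,\tau\}\Lambda)$ averages of vectors of norm $O(\kappa(G+G'))$.*

*Proof.* Let $v^*$ minimize $\Psi_\mu$, and write $E(v)=\Psi_\mu(v)-\Psi_\mu(v^*)$.

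If $\tau\le p$, run Nesterov's strongly convex method from $0$. For gradient errors at most $\eta$, [15, Proposition 4] gives
$$\sqrt{E(v_j)}\le(1-\kappa^{-1/2})^{j/2}\sqrt{2E(0)}+2\eta\sqrt{\kappa/\rho}.$$
The last term is at most $\sqrt\theta/2$, and $E(0)\le(G+G')^2/(4\rho)$. Hence $O(\tau\Lambda)$ steps suffice.

If $\tau>p$, run the center-of-gravity method from the ball of radius $(G+G')/\rho$. Stop when the computed gradient $\tilde s$ has norm at most $\varepsilon/12$. Then $E\le(\varepsilon/6)^2/(4\rho)=\theta$. At any earlier query $v$, the true gradient has norm $a\ge\varepsilon/13$, so
$$\langle\tilde s,v-v^*\rangle\ge\frac{a^2}{2\rho\kappa}-\frac{\eta a}{2\rho}\ge\frac{a^2}{4\rho\kappa},\qquad\|\tilde s\|\le2a.$$
Every cut therefore keeps the ball of radius $\varepsilon/(104\rho\kappa)$ about $v^*$. A cut through the centroid keeps at most a fraction $1-1/e$ of the volume [16]. Thus there are $O(p\Lambda)$ cuts.

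In both cases the queries have norm $O((G+G')/\rho)$, which bounds the local gradients as claimed. ∎

**Theorem 1.** *Under Assumption 1, Algorithm 1 gives all agents a common $\varepsilon$-stationary point after at most $72\nu+1$ iterations. It uses*
$$O\big(\mathcal D(1+\nu)\min\{p,\tau\}\Lambda\big)\ \text{rounds}\quad\text{and}\quad O\big(p(1+\nu)\min\{p,\tau\}\Lambda^2\big)\ \text{bits per link}.$$
*If $F$ is level-bounded, the outputs for a sequence $\varepsilon\downarrow0$ are bounded, and their limit points are stationary.*

*Proof.* Suppose $x^{(k)}\in\mathcal S$ and the algorithm takes a step $v$. This step lies on the segment $[0,\tilde v]$. Convexity and Lemma 1 give
$$\Psi(v)\le\Psi_\mu(v)+\theta\le\Psi_\mu(0)+2\theta\le\Psi(0)+2\theta.$$
So $F$ decreases by at least $\rho\alpha^2-2\theta=\varepsilon^2/(72\rho)$. The iterates stay in $\mathcal S$, and there are at most $72\nu$ steps.

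At termination, let $\hat v$ minimize $\Psi$. Then $\rho\|\tilde v-\hat v\|^2\le\Psi(\tilde v)-\Psi(\hat v)\le2\theta$, so $\|\hat v\|\le2\alpha$. Optimality gives
$$-3\rho\hat v\in\partial f(x^{(k)}+\hat v)-\partial g(x^{(k)}),$$
which proves (2). The communication bounds follow from Lemma 2 and Section II-C.

The last claim holds because $\mathcal S$ is compact and $\partial f,\partial g$ are locally bounded with closed graphs. ∎

## IV. Optimality of `DDC-Quantized`

Call the two sides of a cut Alice and Bob. We give them Gaussian matrices that are either independent or have correlation $\gamma\approx1/\tau$. From these they build one linear system with $N\approx\nu$ right-hand sides. In the independent case each right-hand side determines a codeword, and finding a stationary point requires learning all $N$ codewords. In the correlated case the codewords cannot be guessed. An optimization protocol thus yields a very reliable correlation test, and such a test needs many bits.

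Auxiliary symbols are defined afresh in this section. Throughout, $p$ is large and
$$d=\lfloor p/\log^3p\rfloor,\qquad 0<\gamma\le1/4,\qquad 1\le N\le\gamma d/\log^3d. \tag{3}$$

### A. Testing for Correlation

Let $P_\theta$ be the law of two standard Gaussian vectors $(X,Y)$ whose coordinate pairs are independent with correlation $\theta$. Alice holds $X$ and Bob holds $Y$. The next lemma is a small-error variant of results in [17], [18]. The idea of pairing $\gamma$ with $-\gamma$ comes from [17].

**Lemma 3.** *If a $B$-bit protocol accepts with probability at least $1/2$ under $P_0$, it accepts with probability at least $2^{-6\gamma^2B-3}$ under $P_\gamma$.*

*Proof.* We first show that every rectangle $R=A\times A'$ satisfies
$$P_\gamma(R)P_{-\gamma}(R)\ge P_0(R)^{2+6\gamma^2}. \tag{4}$$
Let $A,A'$ have Gaussian measures $e^{-a},e^{-a'}>0$. Talagrand's inequality [19] bounds the squared Wasserstein distance to the standard Gaussian by twice the relative entropy. So a randomized map $Z\mapsto X=Z+U$ sends the Gaussian to its conditioning on $A$, with $\mathbb E\|U\|^2\le2a$. Define $Z'\mapsto Y=Z'+U'$ likewise.

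Apply the two maps independently to $(Z,Z')\sim P_\theta$. The law $\pi$ of $(X,Y)$ is supported on $R$. With $D$ denoting relative entropy and $I$ mutual information,
$$-\log P_\theta(R)\le D(\pi\|P_\theta)=a+a'+I(X;Y)-\mathbb E\log\frac{dP_\theta}{dP_0}(X,Y).$$
Data processing gives $I(X;Y)\le I(Z;Z')$, and
$$\log\frac{dP_\theta}{dP_0}(x,y)=I(Z;Z')+\frac{2\theta\langle x,y\rangle-\theta^2(\|x\|^2+\|y\|^2)}{2(1-\theta^2)}.$$
We have $\mathbb E[Z'\mid Z,U]=\theta Z$, and symmetrically. So the terms linear in $U,U'$ cancel in expectation, leaving
$$-\log P_\theta(R)\le a+a'+\frac{\theta^2(a+a')-\theta\,\mathbb E_\theta\langle U,U'\rangle}{1-\theta^2}.$$
Expanding $\mathbb E[U\mid Z]$ and $\mathbb E[U'\mid Z']$ in Hermite polynomials gives $\mathbb E_\theta\langle U,U'\rangle=\sum_jb_j\theta^j$, with $\sum_j|b_j|\le2\sqrt{aa'}\le a+a'$. The values at $\pm\gamma$ thus differ by at most $2\gamma(a+a')$. Adding the bounds for $\theta=\pm\gamma$ proves (4).

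For fixed coins, the accepted set is a disjoint union of at most $2^B$ rectangles. Let $\alpha_\theta$ be the acceptance probability. By Cauchy–Schwarz, (4) and Jensen,
$$\alpha_\gamma\ge\alpha_\gamma\alpha_{-\gamma}\ge\Big(\mathbb E\sum_RP_0(R)^{1+3\gamma^2}\Big)^2\ge2^{-6\gamma^2B}\alpha_0^{2+6\gamma^2}.\qquad∎$$

### B. A Linear System Sensitive to Correlation

From now on, arrange and scale $X,Y$ as $d\times d$ matrices from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/d$. Let $\sigma$ be the semicircle law on $[-2,2]$.

**Lemma 4.** *For every interval $I$, the number $\mathcal N(I)$ of GOE eigenvalues in $I$ satisfies $\Pr[|\mathcal N(I)-d\sigma(I)|\ge u]\le Ce^{-cu^2/\log^2d}$.*

*Proof.* Let $s_d,s$ be the empirical and semicircle Stieltjes transforms. By [20, Theorem 1.1 and Remark 1.3],
$$\|(s_d-s)(E+iy)\|_{L^q}\le C\sqrt q/(dy)\qquad(q\ge1,\ |E|\le2,\ 0<y\le c).$$
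Take $I=[E_1,E_2]\subset[-2,2]$. Moving the contour up to height $c$ shows that $d\int_I(s_d-s)(E+i/d)\,dE$ has $L^q$ norm at most $C\sqrt q\log d$.

The smoothed count $\frac d\pi\int_I\operatorname{Im}s_d(E+i/d)\,dE$ differs from $\mathcal N(I)$ by at most
$$\sum_{l=1}^2\sum_j\min\Big\{1,\frac1{d|\lambda_j-E_l|}\Big\}\le C+C\sum_{l=1}^2\sum_y\operatorname{Im}s_d(E_l+iy),$$
where $y$ runs over $1/d,2/d,4/d,\dots$ up to $c$. This also has $L^q$ norm at most $C\sqrt q\log d$. The corresponding error for $\sigma$ is $O(\log d)$.

Markov's inequality, optimized in $q$, gives the claim. The case $I=[-2,2]$ bounds the number of outliers, and so covers general intervals. ∎

We use the following facts from [21, Propositions 10.1 and 10.2]. For a standard Gaussian matrix $Z$ and fixed $S,S'$,
$$\mathbb E\|SZS'\|\le\|S\|\|S'\|_F+\|S\|_F\|S'\|,\qquad\mathbb E\|SZS'\|_F^2=\|S\|_F^2\|S'\|_F^2. \tag{5}$$
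If $Z$ is $k\times l$ with $l\ge2$ and $k\ge l+2$, then
$$\mathbb E\|Z^\dagger\|\le e\sqrt k/(k-l),\qquad\mathbb E\|Z^\dagger\|_F^2=l/(k-l-1). \tag{6}$$
Define the norm $\|A\|_\gamma=\|A\|+\|A\|_F/\sqrt{\gamma d}$.

**Lemma 5.** *There is a matrix $\mathcal M=\binom{\mathcal M_A}{\mathcal M_B}$ with $O(d\log^2d)$ rows and columns, whose two blocks Alice and Bob form using only their own inputs and public coins, such that:*

1. *Under $P_0$, with probability at least $0.95$, $\mathcal M$ is injective, $\|\mathcal M\|\le1$, and $\|\mathcal M^\dagger\|_\gamma\lesssim1/\gamma$.*
2. *Under $P_\gamma$, except with probability $Ce^{-c(\gamma d)^2/\log^2d}$, we have $\|\mathcal Mv\|\le d^{-20}\|v\|$ on a subspace $V$ of dimension at least $c_0\gamma d$. Here $c_0>0$ is absolute.*

*Proof.* **Construction.** Put $\beta=\gamma/32$ and
$$H=\frac{X+Y}{4\sqrt2}-\frac I4.$$
Under $P_\theta$, we have $H=(\sqrt{1+\theta}\,W-I)/4$ for a GOE matrix $W$. Let $k=\lfloor d\sigma([1-\gamma/8,2])\rfloor$, and let $\Gamma$ be a public $k\times d$ matrix with independent $N(0,1/d)$ entries.

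Let $h_1,\dots,h_J$ list each power of two in $[1,1/\beta]$ exactly $\lceil20\log d\rceil$ times. Such geometric scales are classical in rational approximation [22]. For $x=(x_0,v_1,\dots,v_J)\in(\mathbb R^d)^{J+1}$, define
$$x_j=h_j^{-1/2}v_j-x_{j-1},\qquad o_j=h_j^{-1/2}(x_j-x_{j-1})+Hv_j,$$
$$o=(o_1,\dots,o_J,x_J),\qquad Mx=(o,\Gamma x_0).$$
Write $M=M_A+M_B$, where $M_B$ consists of the terms $Yv_j/(4\sqrt2)$. Set
$$\mathcal M(x,x')=(\log p)^{-C}\,(M_Ax+x',\ M_Bx-x').$$
Choose $C$ so that $\|\mathcal M\|\le1$ whenever $\|X\|,\|Y\|,\|\Gamma\|\le3$, an event of probability $1-o(1)$.

On an eigenspace of $H$ with eigenvalue $\lambda$, writing $h=h_j$, the definitions give
$$x_j=\frac{(1-h\lambda)x_{j-1}+\sqrt h\,o_j}{1+h\lambda},\qquad v_j=\frac{2\sqrt h\,x_{j-1}+ho_j}{1+h\lambda}\qquad(\lambda\ge0), \tag{7}$$
$$x_{j-1}=\frac{(1+h\lambda)x_j-\sqrt h\,o_j}{1-h\lambda},\qquad v_j=\frac{2\sqrt h\,x_j-ho_j}{1-h\lambda}\qquad(\lambda<0). \tag{8}$$

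**Claim 2.** By Lemma 4, with the stated probability $W$ has at least $k+c_0\gamma d$ eigenvalues in $[1-\gamma/4,2]$. These give eigenvalues of $H$ in $[\beta,1]$. Take $x_0\in\ker\Gamma$ in the span of their eigenvectors, and choose the $v_j$ so that all $o_j=0$.

For each such $\lambda$, some listed $h$ has $h\lambda\in[1/2,1]$. Each of its repetitions contracts by a factor at most $1/3$ in (7), and no step expands. Thus $\|Mx\|=\|x_J\|\le d^{-20}\|x_0\|$. Taking $x'=M_Bx$ gives $V$.

**Claim 1.** Use the labels $+$ and $-$ for the nonnegative and negative spectral subspaces of $H$, and let $d_+$ be the dimension of the first. By Lemma 4 and the GOE norm bound, with probability $1-o(1)$:

- $\|H\|\le1$, $d_+\ge d/10$, and $k-d_+\ge c\gamma d$;
- for every $u\ge\beta$, at most $Cdu$ eigenvalues lie in $[-u,u]$.

Fix such an $H$ and put $\Omega=\max\{|H|,\beta\}^{-1/2}\succeq I$. A dyadic sum gives $\|\Omega\|_\gamma\lesssim\gamma^{-1/2}$, and hence $\|\Omega^2\|_\gamma\lesssim1/\gamma$.

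We have $h/(1+h|\lambda|)\le1/\max\{|\lambda|,\beta\}$. Iterating (7) forwards and (8) backwards therefore gives
$$x_0^-=\Omega_-R_0o,\qquad v_j=R_j'\Omega_+x_0^++\Omega^2R_jo,$$
with $\|R_j\|,\|R_j'\|\lesssim1$. Also $x_0^+=\Gamma_+^\dagger(\Gamma x_0-\Gamma_-x_0^-)$. These formulas define a left inverse $M^{\rm L}$ of $M$, with
$$\|M^{\rm L}\|_\gamma\lesssim\|\Omega^2\|_\gamma+\|\Omega_+\Gamma_+^\dagger\|_\gamma+\|\Omega_+\Gamma_+^\dagger\Gamma_-\Omega_-\|_\gamma. \tag{9}$$

The blocks $\Gamma_\pm$ are independent Gaussian matrices, and (6) gives $\mathbb E\|\Gamma_+^\dagger\|_\gamma\le C/\gamma$. For $Z$ with $N(0,1/d)$ entries, (5) gives
$$\mathbb E\|SZS'\|_\gamma\le\sqrt\gamma\,\|S\|_\gamma\|S'\|_\gamma. \tag{10}$$
Up to a constant, (10) also holds for a Haar orthogonal $O$ of size $d_+$. Indeed, in the polar decomposition $Z=O|Z|$ the factors are independent and $\mathbb E|Z|=c'I$ with $c'\ge c$, so Jensen's inequality applies.

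Since $\Gamma_+^\dagger$ has the law of $O\Gamma_+^\dagger$, the second term of (9) has expectation $\lesssim1/\gamma$. Applying (10) to $\Gamma_-$ gives the same for the third. By Markov's inequality, $\|M^{\rm L}\|_\gamma\lesssim1/\gamma$ with probability $0.99$.

Finally, the sum of the two output blocks of $\mathcal M$ determines $x$ through $M^{\rm L}$, and the second block then determines $x'$. As $\|I\|_\gamma\lesssim\gamma^{-1/2}$, this left inverse of $\mathcal M$ obeys the same bound. So does $\mathcal M^\dagger$, which is its product with an orthogonal projection. ∎

### C. Hidden Codewords

Let $q=\lfloor c_0\gamma d/4\rfloor$. Let $\mathcal C\subset\mathbb R^q$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. The spherical cap bound gives $|\mathcal C|\ge e^{q/8}$.

For $t=1,\dots,N$, draw independently from the public coins a uniform $z_t\in\mathcal C$, vectors $w_t,w_t'\sim N(0,I/q)$, and a matrix $\Gamma_t$ with $q$ rows and $N(0,100/q)$ entries. Put
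$$u_t=\mathcal Mw_t+d^{-20}w_t',\qquad y_t=z_t+\Gamma_tw_t,\qquad \mathcal I=\big(X,Y,\Gamma,(\Gamma_t,u_t,y_t)_t\big).$$
Each player can compute its own block of $u_t$.

**Lemma 6.**

1. *Under $P_\gamma$, any rule that sees only $\mathcal I$ guesses $(z_1,\dots,z_N)$ with probability at most $e^{-cN\gamma d}$.*
2. *With $O(Nd/(\gamma\log d))$ bits, the players can compute common vectors $\tilde w_t$ that are functions of $\mathcal I$ and have the following property. Put*
$$e_t=w_t-\tilde w_t,\qquad\bar u_t=u_t-\mathcal M\tilde w_t,\qquad\bar y_t=y_t-\Gamma_t\tilde w_t=z_t+\Gamma_te_t.$$
*There are fixed numbers $T\lesssim1/\gamma$ and $1\le L\lesssim1$ such that, under $P_0$ with probability at least $0.9$, we have $\|\mathcal M\|\le1$ and, for all $v,t$,*
$$T\|\mathcal Mv\|\ge\|v\|+\max_j\|\Gamma_jv\|,\qquad T\|\mathcal Me_t\|\le L,\qquad\|\bar u_t-\mathcal Me_t\|\le d^{-19}. \tag{11}$$

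*Proof.* **Claim 1.** Condition on $X,Y,\Gamma$ for which $V$ exists. The data for different $t$ are then independent.

A standard $q\times l$ Gaussian matrix has smallest singular value at least $\sqrt l-\sqrt q-u$, except with probability $e^{-u^2/2}$ [23]. So, except with probability $e^{-q/8}$, each $z\in\mathcal C$ equals $\Gamma_tv$ for some $v\in V$ with $\|v\|\le1/5$.

Shifting $(w_t,w_t')$ by $(v,-d^{20}\mathcal Mv)$ fixes $u_t$ and adds $z$ to $y_t$. The shift has squared norm at most $2/25$. Let $\ell_z$ be the likelihood ratio of $(u_t,y_t)$ for $z_t=z$ against $z_t=0$. By data processing, $\mathbb E_0\ell_z^2\le e^{2q/25}$. The best guess thus succeeds with probability
$$|\mathcal C|^{-1}\mathbb E_0\max_z\ell_z\le|\mathcal C|^{-1/2}e^{q/25}.$$
Including the exceptional event, this is at most $e^{-q/50}$ for each $t$. Overall the probability is at most $e^{-Nq/50}+Ce^{-c(\gamma d)^2/\log^2d}$, and (3) gives the claim.

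**Claim 2.** Let $m=\lceil1/(\gamma\log^4d)\rceil$. Define the Fejér polynomial $\psi$ of degree $m-1$, and the polynomial $\varphi$, by
$$\psi(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2,\qquad\varphi(x)=\frac{1-\psi(x)}x.$$
On $[0,1]$ we have $0\le\psi(x)\le\min\{1,1/(m^2x)\}$. Markov's polynomial inequality gives $|\varphi|\le2m^2$.

The players compute $\tilde w_t\approx\varphi(\mathcal M^\top\mathcal M)\mathcal M^\top u_t$ by the Chebyshev recurrence. Each product is a sum of two locally computable vectors, so $m-1$ exchanges suffice. They clip entries to $[-d^2,d^2]$ and round them to multiples of $d^{-40}$. The total cost is $O(N(m-1)d\log^3d)$, as claimed.

Assume the event of Lemma 5(1), and that all $\|w_t\|,\|w_t'\|\le d$, which fails with probability $o(1)$. Then no clipping occurs. The recurrence amplifies rounding errors by $O(m^2)$, and the Chebyshev coefficients of $\varphi$ are $O(m^2)$. Since $m\le d$,
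$$e_t=\psi(\mathcal M^\top\mathcal M)w_t+O(d^{-17}).$$
Moreover, $\|\mathcal M\psi(\mathcal M^\top\mathcal M)\|_F\le\|\mathcal M^\dagger\|_F/m^2\lesssim\gamma\sqrt q$. By Gaussian concentration and (5), with probability $1-o(1)$ all $t$ satisfy
$$\|\mathcal Me_t\|\lesssim\gamma,\qquad\|\Gamma_t\mathcal M^\dagger\|\lesssim1/\gamma.$$
Together with $v=\mathcal M^\dagger\mathcal Mv$, these give (11). ∎

### D. The Objective Functions

We next hide a path whose $t$-th step requires $z_t$. The construction draws on the chain functions of [24] and the hidden paths of [25], [26].

Let $K=p^4$. For $t=0,\dots,N$, independently choose a uniform pair $(S_t,S_t')$ of $K$-subsets of $\{1,\dots,4K-1\}$ with exactly one common element $a_t$. For each $t\ge1$ and $z\in\mathcal C$, choose an independent uniform bijection $\pi_{t,z}:S_{t-1}\to S_t$.

Layer $t$ is *linked* if we condition on $\pi_{t,z_t}(a_{t-1})=a_t$, and *free* otherwise. Given everything except that bijection, this event has probability $1/K$.

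Fix unit vectors $\mathbf c_1,\dots,\mathbf c_{4K-1}$ in dimension $O(\log p)$, with pairwise inner products at most $10^{-3}$ in absolute value. Define
$$\chi_S(r)=\sum_{a\in S}\big(1-4\|r-\mathbf c_a\|^2\big)_+^2,\qquad \Pi_{t,z}=\operatorname{conv}\{(\mathbf c_a,\mathbf c_{\pi_{t,z}(a)}):a\in S_{t-1}\}.$$
The summands of $\chi_S$ have disjoint supports.

We also need three families of functions of a real variable $s$:

- For $t\ge1$, $\omega_t$ equals $1$ on $[t-\frac14,t+\frac14]$, vanishes outside $[t-\frac34,t+\frac34]$, and is linear in between. The function $\omega_0$ is the same, except that it equals $1$ on all of $(-\infty,\frac14]$.
- $\phi_t(s)=\int_0^s\omega_t$.
- For $t\ge1$, $\lambda_t$ is a translate of a fixed smooth function with values in $[0,1]$. It is supported in $[t-1,t]$ and equals $1$ on $[t-\frac34,t-\frac14]$.

The decision variable is $x=(s,r_1,\dots,r_N,b_1,\dots,b_N,w)$, with scalars $b_t$, padded with unused coordinates to dimension $p$. Put $r_0=\mathbf c_{a_0}$ and
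$$\mathcal H=\max_{t\ge1,\,z\in\mathcal C}\Big\{\operatorname{dist}\big((r_{t-1},r_t),\Pi_{t,z}\big)+10\langle\bar y_t-\Gamma_tw,z\rangle+40L\lambda_t(s)\Big\}.$$
Let $\delta=c/L$ with $c$ small. With sums over $1\le t\le N$, Alice and Bob form
$$\begin{aligned}\Phi_A={}&s-2\phi_0(s)-2\sum_t\min\{b_t,\phi_t(s)\chi_{S_t}(r_t)\}+\sum_t(\|r_t\|-2)_+\\&+\delta\mathcal H+T\Big\|\mathcal M_Aw-\sum_t\lambda_t(s)\bar u_t^A\Big\|,\\ \Phi_B={}&3\sum_t\big|b_t-\phi_t(s)\chi_{S_t'}(r_t)\big|+T\Big\|\mathcal M_Bw-\sum_t\lambda_t(s)\bar u_t^B\Big\|.\end{aligned}$$

**Lemma 7.** *Assume the event in Lemma 6(2) and that all layers are linked. Let $\Phi=\Phi_A+\Phi_B$. There are fixed numbers $1\le\rho_0\lesssim1$ and $10\le1/\epsilon_0\lesssim1$ such that:*

1. *$\Phi_A,\Phi_B,\Phi$ are $\rho_0$-weakly convex, with Lipschitz constants $\lesssim1/\gamma+\sqrt N$.*
2. *$\Phi(0)-\inf\Phi\le6N$.*
3. *If $\operatorname{dist}(0,\partial\Phi(x))\le\epsilon_0$, then $\|r_N-\mathbf c_{a_N}\|\le0.51$.*

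*Proof.* **Claim 1.** By (11), we have $\|e_t\|,\|\Gamma_je_t\|\le L$, $\|\bar y_t\|\le2L$, $\|\Gamma_t\|\le T$ and $T\|\bar u_t\|\le2L$.

At each $s$, at most two $\omega_t$ and one $\lambda_t$ are nonzero. So for $|\vartheta_t|\le3$, the function $\sum_t\vartheta_t\phi_t(s)\chi_{S_t}(r_t)$ has an $O(1)$-Lipschitz gradient of norm $O(\sqrt N)$, and likewise with $S_t'$. The terms containing $b$ are suprema of such functions plus linear ones.

The term $\delta\mathcal H$ and the two matrix penalties are suprema of convex functions plus functions of $s$ with second derivative $O(L)$. They are $O(T+L)$-Lipschitz. The claim follows.

**Claim 2.** Let $\Phi^\circ$ be $\Phi$ with each $\bar u_t$ replaced by $\mathcal Me_t$. Then $|\Phi-\Phi^\circ|\le d^{-17}$ everywhere. Put $e(s)=\sum_t\lambda_t(s)e_t$.

Moving $w$ towards $e(s)$ decreases $\Phi^\circ$ at rate at least $1$, by (11) and $10\delta\le1$. Moving $b_t$ towards $\phi_t(s)\chi_{S_t'}(r_t)$ decreases it at rate at least $3-2$. At these target values, $\Phi^\circ$ equals
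$$\bar\Phi(s,r)=s-2\sum_{t=0}^N\phi_t(s)m_t+\sum_{t=1}^N(\|r_t\|-2)_++\delta\mathcal H|_{w=e(s)},$$
where $m_t=(1-4\|r_t-\mathbf c_{a_t}\|^2)_+^2$. Note that $m_0=1$.

For small $c$, the last term is $0.01$-Lipschitz and at least $-1$. Thus $\Phi^\circ\ge-2N-2$, while $\Phi(0)\le1$.

**Claim 3.** First suppose that $\Phi^\circ$ has a subgradient of norm at most $2\epsilon_0$ at $x$. Then $w$ and $b$ are at their targets. The targets are $O(L)$-Lipschitz in $(s,r)$. Taking $\epsilon_0$ to be a small multiple of $\delta/L$, we conclude that
$$\bar\Phi\text{ has no direction of descent at }(s,r)\text{ with rate above }10^{-4}\delta. \tag{12}$$
Radial moves now show that all $\|r_t\|\le2$. Moves in $s$ show that
$$\sum_{t=0}^N\omega_t(s)m_t\in[0.49,0.51]. \tag{13}$$
If $s\ge N-\frac14$, then (13) gives $m_N>0$, that is, $\|r_N-\mathbf c_{a_N}\|<1/2$.

Suppose instead that $s<N-\frac14$. We claim that some $j\ge1$ has
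$$m_j\in[1/4,3/4],\qquad\phi_j(s)\ge1/4. \tag{14}$$
If some $\omega_j(s)=1$, this follows from (13) and $m_0=1$. Otherwise $s\in[t-\frac34,t-\frac14]$ for some $t\ge1$, so $\lambda_t(s)=1$ and $w=e_t$.

All distances in $\mathcal H$ are below $5$. The term $(t,z_t)$ is at least $40L+10$. The other terms with this $t$ are below $40L+10$, and the remaining terms are at most $35L$. Hence, as long as all $\|r_j\|\le2$,
$$\mathcal H=\operatorname{dist}\big((r_{t-1},r_t),\Pi_{t,z_t}\big)+40L+10.$$

Move $(r_{t-1},r_t)$ towards $(\mathbf c_{a_{t-1}},\mathbf c_{a_t})$, which lies in $\Pi_{t,z_t}$ because the layer is linked. The segment has length below $5$, and no $m_j$ decreases along it. By convexity and (12), the distance to $\Pi_{t,z_t}$ is at most $10^{-3}$.

For $(r,r')\in\Pi_{t,z_t}$, the vectors $r-\mathbf c_{a_{t-1}}$ and $r'-\mathbf c_{a_t}$ are combinations of the $\mathbf c_a$ with matching coefficients of $\ell_1$ norm at most $2$. Their squared norms therefore differ by at most $0.008$. At $(r_{t-1},r_t)$ the corresponding difference is at most $0.018$. Since $u\mapsto(1-4u)_+^2$ is $8$-Lipschitz for $u\ge0$, we get $|m_{t-1}-m_t|\le0.15$. Now (13) gives (14) with $j=t-1$, and $j\ne0$ because $m_0=1$.

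When $m_j\in[1/4,3/4]$, we have $\|\nabla m_j\|=16\|r_j-\mathbf c_{a_j}\|\sqrt{m_j}\ge1$. So by (14), moving $r_j$ towards $\mathbf c_{a_j}$ decreases $\bar\Phi$ at rate at least $0.49$. This contradicts (12).

Finally, let $\xi\in\partial\Phi(x)$ with $\|\xi\|\le\epsilon_0$. Let $x'$ minimize $\Phi^\circ-\langle\xi,\cdot\rangle+\rho_0\|\cdot-x\|^2$. Weak convexity of $\Phi$ gives $\frac{\rho_0}2\|x'-x\|^2\le2d^{-17}$. Hence $\xi-2\rho_0(x'-x)\in\partial\Phi^\circ(x')$ has norm at most $2\epsilon_0$, and the preceding argument applies to $x'$. ∎

### E. The Lower Bound

We use Razborov's theorem [27]: deciding whether two $K$-subsets of $\{1,\dots,4K-1\}$ are disjoint or share exactly one element takes $\Omega(K)$ randomized bits. The lists below adapt the density arguments used in lifting theorems [28].

**Lemma 8.** *Consider a protocol on $(\Phi_A,\Phi_B)$ with at most $B=2p^2$ bits that announces an element $\hat a$. From her data, the $a_t$, the protocol's coins and the transcript, Alice can compute lists $\mathcal L_t\subset\mathcal C$ of size at most $K^2$, without consulting the $z_t$. When all layers are linked,*
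$$\Pr[\hat a=a_N\text{ and }z_t\notin\mathcal L_t\text{ for some }t]=O(1/p).$$

*Proof.* Fix $t$ and all data of Sections IV-B and IV-C. Let $Q$ be the experiment in which only layer $t$ is free. We first show that
$$Q[\hat a=a_N]=O(B/K). \tag{15}$$
Given a disjointness instance $(S,S')$, generate the layers below $t$ publicly. For $j\ge t$, take public uniform permutations $\sigma_j$ of the universe and set $(S_j,S_j')=(\sigma_jS,\sigma_jS')$. For $j>t$, let $\pi_{j,z_j}$ be the restriction of $\sigma_j\sigma_{j-1}^{-1}$. Alice draws all other bijections uniformly.

If the sets intersect, this is exactly the experiment $Q$. Then $\sigma_N^{-1}\hat a$ is their common element with probability $Q[\hat a=a_N]$, and two bits verify this. So $O(1/Q[\hat a=a_N])$ repetitions solve disjointness, which proves (15).

Now fix everything except the table $(\pi_{t,z})_{z\in\mathcal C}$. The transcripts partition the tables into at most $2^B$ classes. Alice knows her class: it consists of the tables for which she would have given the same replies to Bob.

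Call a class *sparse* if its density is below $2^{-B}K^{-2}$, and in that case put $\mathcal L_t=\emptyset$. Otherwise, let $\mathcal L_t$ contain those $z$ for which at least a fraction $2/K$ of the class has $\pi_{t,z}(a_{t-1})=a_t$.

Each listed coordinate has relative entropy at least $1/(3K)$ from uniform. Relative entropy with respect to a product measure is superadditive, so
$$|\mathcal L_t|\le3K(B+2\log K)\le K^2.$$

Sparse classes have total $Q$-probability at most $K^{-2}$. Both $\hat a$ and $\mathcal L_t$ are constant on a class. Therefore
$$\begin{aligned}\Pr[\hat a=a_N,\ z_t\notin\mathcal L_t]&=K\,Q[\hat a=a_N,\ z_t\notin\mathcal L_t,\ \pi_{t,z_t}(a_{t-1})=a_t]\\&\le1/K+2Q[\hat a=a_N]=O(p^{-2}).\end{aligned}$$
Summing over $t\le N\le p$ finishes the proof. ∎

**Theorem 2.** *There are absolute constants $C,p_0$ with the following property. Let $n\ge2$, $p\ge p_0$ and $\log^Cp\le\nu\le\tau^2$. Consider the instances of (1) in which $g_i=0$, each $f_i$ is $\rho$-weakly convex and globally $G$-Lipschitz, and $F(0)-\inf F\le\Delta$. Suppose that a protocol lets a designated agent output an $\varepsilon$-stationary point with probability at least $2/3$ on every such instance. Then its cost across every balanced cut is at least*
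$$\frac{p}{\log^Cp}\,\min\Big\{p,\ \frac{\rho\Delta G}{\varepsilon^3}\Big\}.$$

*Proof.* **Parameters.** If $\nu\tau>p$, decrease $\Delta$ and then $G$ until $\nu\tau=p$, keeping the hypotheses. So assume $\nu\tau\le p$. We may also assume that the cost $B_0$ is at most $p^2$. Choose
$$\gamma=\frac{\log^{C_1}p}{\tau},\qquad N=\Big\lfloor\frac{\nu}{\log^{2C_1}p}\Big\rfloor,$$
with $C_1$ large and $C$ larger. Then (3) holds.

Let the groups have sizes $n_A,n_B$. Put $\ell=3\rho_0\varepsilon/(\epsilon_0\rho)$ and $h=\ell\varepsilon/\epsilon_0$. Give each agent in Alice's group the function $(n/n_A)\,h\,\Phi_A(x/\ell)$, and treat Bob's group likewise. Then $F(x)=h\,\Phi(x/\ell)$.

Under the hypotheses of Lemma 7, these functions are $\rho$-weakly convex. Their Lipschitz constants are $\lesssim\varepsilon(1/\gamma+\sqrt N)$, and the gap is $\lesssim\varepsilon^2N/\rho$. The implied factors do not depend on $C_1$, so the instance is admissible when $C_1$ is large.

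By (2) and Lemma 7, a correct output, divided by $\ell$, has its block $r_N$ within $0.55$ of $\mathbf c_{a_N}$. The vectors $\mathbf c_a$ are more than $1.4$ apart, so the nearest one identifies $a_N$.

**The test.** Given $X,Y$, the players perform the following steps.

1. They run the computation of Lemma 6(2).
2. They build the instance from public coins, with all layers linked.
3. They run the optimization protocol with fresh coins and announce the decoded element $\hat a$. On inadmissible inputs the protocol is extended arbitrarily and stopped after $B_0$ bits.
4. Alice accepts if $z_t\in\mathcal L_t$ for every $t$.

The test uses $B_1=B_0+O(Nd/(\gamma\log d))$ bits. Under $P_0$, Lemmas 6–8 show that it accepts with probability at least $0.9\cdot\frac23-O(1/p)\ge\frac12$.

Under $P_\gamma$, compare with the experiment in which every layer is free. Linking the layers increases any probability by a factor at most $K^N$. With free layers, the lists depend only on $\mathcal I$ and on independent coins. A random member of $\mathcal L_1\times\dots\times\mathcal L_N$ is then a guessing rule as in Lemma 6(1). This product has at most $K^{2N}$ members. So the test accepts with probability at most
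$$K^{3N}e^{-cN\gamma d}\le e^{-cN\gamma d/2},$$
where we used $\gamma d\ge\log^3d$.

Lemma 3 now gives $B_1\ge c'Nd/\gamma$. Hence $B_0\ge c'Nd/(2\gamma)\ge p\nu\tau/\log^Cp$. ∎

A directed ring has a balanced cut with two links. Thus, under the hypotheses of Theorem 2 and for $p\ge\nu\tau$, the optimal number of bits per link on a ring is
$$\widetilde\Theta\big(p\,\rho\Delta G/\varepsilon^3\big).$$
The same holds on every strongly connected graph with a bounded number of agents.

## V. Conclusion

`DDC-Quantized` reaches stationarity for the original nonsmooth DC problem over a directed graph, using finite messages. In high dimension its cost of $\widetilde O(p\,\varepsilon^{-3})$ bits per link is optimal up to logarithms among all protocols, on rings and on networks of bounded size. The bounds are not shown to match for $p<\rho\Delta G/\varepsilon^3$ or for $\Delta>G^2/\rho$. Extended-valued $f_i$, which [1] permits, are also outside our analysis.
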